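\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Resampling Thresholds for Database Alignment by PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $n\times p$ matrix with $p\asymp n$ and i.i.d.\ entries from a fixed, possibly discrete, law with mean zero, positive variance and all moments finite. Wang showed that the leading singular vectors of a random data matrix withstand the resampling of nearly $n^{5/3}$ random entries. That work asked how many entries may be resampled if shuffled rows are to be identified by sorting these vectors. We show that the answer is none: if the resampling changes even one entry, then with high probability sorting identifies at most $n^{11/12+o(1)}$ of the $n$ rows. If the rows are matched by optimal assignment on a fixed number $d\ge2$ of leading singular vectors, the fraction identified falls from $1-o(1)$ to $o(1)$ at $n^{5/3-2/d+o(1)}$ resampled entries. We also find how stable the leading singular vector is. When $1\le k\le n^{5/3}$ entries are resampled and the matrix changes, the vector moves by $k^{1/2}n^{-5/6+o(1)}$, and the largest set of its coordinates that keep their order has size $k^{-1/4}n^{11/12+o(1)}$.
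\end{abstract}

\tableofcontents

\section{Introduction}

Principal component analysis (PCA) attaches to each sample a few numbers, its scores along the leading components. Scores are used to rank samples and to recognize the same sample in two versions of a database. Both uses require more than a stable direction: the coordinates of a singular vector must move by less than the distances between them.

Stability of the direction is well understood. Bordenave, Lugosi and Zhivotovskiy \cite{BLZ20} found that the top eigenvector of an $n\times n$ Wigner matrix decorrelates when about $n^{5/3}$ random entries are resampled; see \cite{BL22,ZK26} for extensions. Wang \cite{Wan22} proved the same for the leading singular vectors of a data matrix with independent sub-exponential entries. That paper also proposed an algorithm, PCA-Recovery, which aligns a matrix with a shuffled and resampled copy by sorting these vectors. It conjectured that the algorithm fails when $k\gg n^{5/3}$ entries are resampled, and left open the threshold below which it succeeds \cite[Sections 4.4 and 5]{Wan22}.

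In this work we settle both questions for i.i.d.\ entries with all moments finite. PCA-Recovery fails for every $k\ge1$, provided that the matrix changes at all. Thus the stability theorem of \cite{Wan22} cannot be improved to stability of ranks in any range of $k$. A phase transition does appear when $d\ge2$ components are used. Its exponent is $5/3-2/d$, which reaches $5/3$ only in the limit $d\to\infty$.

The closest earlier result is due to Ganassali, Lelarge and Massouli\'e \cite{GLM22}. For a Gaussian symmetric matrix with additive Gaussian noise of relative size $\sigma$, they showed that sorting the top eigenvector has threshold $\sigma=n^{-7/6+o(1)}$. The formal substitution $\sigma^2=k/n^2$ gives $k=n^{-1/3}$, which suggests our first theorem. The second is suggested by the threshold $n^{-1/d}$ for matching $n$ i.i.d.\ Gaussian points in $\R^d$ to noisy copies \cite{KNW22,WWXY22}; see also \cite{GL24}. Those proofs use rotation invariance or independence of the points. We have neither, and our noise may be a single sign change in a $\pm1$ matrix. The main task is to control the joint positions of the old and new scores, at scales as fine as $n^{-11/12}$, without any smoothness of the entries.

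\subsection{Model and main results}

Fix a law $\mu$ on $\R$ with mean $0$, variance $1$ and all moments finite. Let $X=p^{-1/2}(x_{i\alpha})$ be an $n\times p$ matrix, where the $x_{i\alpha}$ are i.i.d.\ with law $\mu$ and $p/n$ is bounded away from $0$ and $\infty$. For $k=k(n)\le np$, choose a uniformly random set $S$ of $k$ positions, independently of $X$. Replacing the entries in $S$ by independent copies gives $X'=p^{-1/2}(x'_{i\alpha})$, the matrix called $X^{[k]}$ in \cite{Wan22}. Put
\[
\eps=\min\{1,\ k^{1/2}n^{-5/6}\}.
\]
If $\mu$ has atoms, then $X'=X$ can occur. For $k\ge1$ the event $X'\ne X$ has probability bounded below, and this probability tends to one if $k\to\infty$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, with unit singular vectors satisfying $Xv_a=\sigma_au_a$. For a fixed integer $d\ge1$, the \emph{score} of row $i$ is
\[
P_i=\sqrt n\,(u_1(i),\dots,u_d(i))\in\R^d .
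\]
Write $A=XX^\top$. A prime denotes the corresponding object for $X'$.

In the alignment problem we see $X$ and a copy of $X'$ with permuted rows and columns, and we want to identify the rows. \emph{Rank-$d$ PCA-Recovery} has two steps.
\begin{enumerate}
\item For each of the $2^d$ diagonal sign matrices $O$, find a permutation $\pi$ minimizing $\sum_i|P_i-OP'_{\pi(i)}|^2$.
\item Among these permutations, output one maximizing $\sum_{i,j}A_{ij}A'_{\pi(i)\pi(j)}$.
\end{enumerate}
For $d=1$ the first step is sorting, and this is Algorithm 1 of \cite{Wan22}. For $d\geq2$ it is a truncation of Umeyama's method \cite{Ume88}, close to the low-rank method of \cite{FQR16}. Our results allow any way of breaking ties, so we label the rows to make the true matching the identity. Let $M_d$ be the number of fixed points of the output, that is, the number of correctly identified rows.

All statements below assume this model. We write w.h.p.\ for ``with probability $1-o(1)$''.

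\begin{theorem}[One changed entry defeats PCA-Recovery]\label{thm:one}
Let $1\le k\le np$. Conditionally on $X'\neq X$, w.h.p.
\[
M_1\le n^{1/2+o(1)}\eps^{-1/2}\le n^{11/12+o(1)} .
\]
\end{theorem}

\begin{theorem}[Threshold for $d$ components]\label{thm:d}
Fix $d\ge2$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] If $1\le k\le n^{5/3-2/d-\gamma}$, then $M_d/n\to1$ in probability.
\item[(b)] If $n^{5/3-2/d+\gamma}\le k\le np$, then $M_d\le n^{1/2+o(1)}\eps^{-d/2}=o(n)$ w.h.p.
\end{enumerate}
\end{theorem}

So two components tolerate about $n^{2/3}$ resampled entries, and three tolerate about $n$.

The obstruction is geometric. Call a set $F$ of rows \emph{concordant} if some orthogonal $d\times d$ matrix $O$ satisfies
\begin{equation}\label{eq:conc}
\ip{P_i-P_j}{O(P'_i-P'_j)}\ge0\qquad\text{for all }i,j\in F .
\end{equation}
Let $L_d$ be the largest size of a concordant set. Thus $L_1$ is the largest number of rows that $u_1$ and $\pm u_1'$ put in the same order.

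\begin{theorem}[Exact orders of stability]\label{thm:sharp}
Fix $d\ge1$ and let $1\le k\le np$. Conditionally on $X'\ne X$, w.h.p.
\begin{equation}\label{eq:rate}
\min_{\pm}|u_1\pm u_1'|=n^{o(1)}\eps,\qquad \min_{\pm}|v_1\pm v_1'|=n^{o(1)}\eps,
\end{equation}
where $|\cdot|$ is the Euclidean norm, and
\begin{equation}\label{eq:L}
L_d=n^{o(1)}\min\{n,\ n^{1/2}\eps^{-d/2}\}.
\end{equation}
In particular, $L_1=k^{-1/4}n^{11/12+o(1)}$ for $1\le k\le n^{5/3}$.
\end{theorem}

These estimates are two-sided. The model is invariant under transposition up to scaling, so the three theorems also hold for the columns.

\subsection{High-Level Proof Scheme}

We must show that many rows cannot have nearly equal scores both before and after resampling. Fix a few rows and permute their entries, independently in each column and in the same way in $X$ and $X'$. This preserves the law of $(X,X')$. It also fixes the matrices obtained by averaging these rows. We prove a deterministic inequality with no additive error: if the scores of the rows are close, then so are their inner products with the singular vectors of the averaged matrix. These inner products are sums of independent terms, so we obtain a Littlewood--Offord problem that is valid at every scale.

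Its coefficients are the coordinates of the right singular vectors, and we need two facts about them. First, they must not lie near a lattice. We get this by applying the same argument, at a coarser scale, to the transposed matrix. Second, the new singular vectors must leave the span of the old ones by a distance of about $\eps$. This comes from a first-order expansion in the resampled entries.

Some ingredients are borrowed. Shuffling entries between rows to create a random walk appears in Cook's work on regular digraphs \cite{Coo17}. That separated coefficients improve Littlewood--Offord bounds goes back to \cite{SS65,Hal77}, and the arithmetic structure of eigenvectors is studied in \cite{NTV17}. Eigenvectors are recovered from resolvents below the scale of the eigenvalue spacing in \cite{BLZ20,Wan22}. To bound concordant sets we use Minty's parametrization of monotone sets \cite{Min62}.

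\section{Failure under Excessive Resampling}\label{sec:fail}

We begin with a heuristic count. The $n$ points $(P_i,P_i')$ fill a region of $\R^{2d}$ of volume about $\eps^d$. A cube of side $\delta\le\eps$ should therefore hold about $n\delta^{2d}\eps^{-d}$ of them. This number equals one at
\[
\delta_0=\eps^{1/2}n^{-1/(2d)},
\]
and $\delta_0\le\eps$ exactly when $\eps\ge n^{-1/d}$. A concordant set lies on a $d$-dimensional Lipschitz surface, which meets about $\delta_0^{-d}=n^{1/2}\eps^{-d/2}$ such cubes.

The next two propositions, proved in the appendices, make this count rigorous. From now on $K\ge1$ denotes a deterministic sequence of size $n^{o(1)}$, which may change from one occurrence to the next.

\subsection{Displacement of the Principal Components}

Choose signs so that $\ip{u_a}{u_a'}+\ip{v_a}{v_a'}\ge0$, and let $V=[v_1,\dots,v_d]$.

\begin{proposition}\label{prop:disp}
Let $1\le k\le np$.
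\begin{enumerate}
\item[(a)] W.h.p.\ $|u_a-u_a'|+|v_a-v_a'|\le K\eps$ for all $a\le d$.
\item[(b)] Suppose that $d=1$ or $k\ge\sqrt n$. Conditionally on $X'\ne X$, w.h.p.\ there is a $p\times d$ matrix $\Phi$ with orthonormal columns and entries bounded by $Kn^{-1/2}$ such that
\[
\Phi^\top V=0,\qquad |\Phi^\top V't|\ge K^{-1}\eps|t|\quad\text{for all }t\in\R^d .
\]
\end{enumerate}
\end{proposition}

For $d=1$ we have $|v_1\pm v_1'|\ge|\Phi^\top v_1'|$. So the proposition and its transpose give \eqref{eq:rate}. Part (a) also gives, w.h.p.,
\begin{equation}\label{eq:move}
\sum_i|P_i-P_i'|^2\le Kn\eps^2 .
\end{equation}

\subsection{Clusters and Concordant Sets}

A set $T$ of rows is a \emph{$\delta$-cluster} if $|P_i-P_j|\le\delta$ and $|P'_i-P'_j|\le\delta$ for all $i,j\in T$.

\begin{proposition}\label{prop:cluster}
Suppose $\eps\ge n^{-1/d}$. Conditionally on $X'\ne X$, w.h.p.\ every $\delta_0$-cluster has at most $K$ elements.
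\end{proposition}

\begin{proof}[Proof of \eqref{eq:L} when $\eps\ge n^{-1/d}$]
Let $F$ and $O$ satisfy \eqref{eq:conc}, and put $R_i=P_i+OP_i'$. For $i,j\in F$,
\[
|R_i-R_j|^2\ge|P_i-P_j|^2+|P_i'-P_j'|^2 .
\]
By delocalization (Lemma \ref{lem:rmt}), all $R_i$ lie in a ball of radius $K$. Cover it by $K\delta_0^{-d}$ sets of diameter $\delta_0$. The rows of $F$ with $R_i$ in one such set form a $\delta_0$-cluster. Hence $|F|\le K\delta_0^{-d}$.

Conversely, by \eqref{eq:move}, half of the displacements $P_i'-P_i$ lie in a ball of radius $K\eps$. Cover it by $K(\eps/\delta_0)^d$ sets of diameter $\delta_0/4$. We obtain a set $F_0$ of at least $n(\delta_0/\eps)^d/K=\delta_0^{-d}/K$ rows whose displacements differ by at most $\delta_0/4$. For $i\in F_0$, the set $\{j\in F_0:|P_j-P_i|\le\delta_0/4\}$ is a $\delta_0$-cluster. A greedy choice therefore gives $F\subset F_0$ with $|F|\ge|F_0|/K$ and with scores more than $\delta_0/4$ apart. This set is concordant, since for $i,j\in F$
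\[
\ip{P_i-P_j}{P_i'-P_j'}\ge|P_i-P_j|\,\big(|P_i-P_j|-\delta_0/4\big)\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:d}(b)]
The output minimizes the cost in step 1 for some $O$. Exchanging two of its fixed points $i,j$ cannot lower the cost, and this is the inequality \eqref{eq:conc}. Hence $M_d\le L_d$. For $d=1$ we always have $\eps\ge n^{-5/6}>n^{-1}$. In Theorem \ref{thm:d}(b) we have $\eps\ge n^{-1/d+c}$ with $c=\min(\gamma/2,1/d)$. The upper bound just proved applies in both cases.
\end{proof}

\section{Recovery under Moderate Resampling}\label{sec:rec}

When $\eps$ is much smaller than $n^{-1/d}$, most scores move by less than the distance to their nearest neighbor. We use this to analyze step 1, and then check that step 2 selects a good permutation.

\subsection{Spacing of the Scores}

\begin{proposition}\label{prop:space}
Let $d\ge2$, fix a small $\tau>0$, and let $r\ge n^{-3/(2d)}$ be deterministic. W.h.p., after at most $n^{2\tau}$ rows are discarded, at most $n^{2+C\tau}r^d$ pairs $i\ne j$ satisfy $|P_i-P_j|\le r$. Here $C$ depends only on $d$.
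\end{proposition}

\begin{proof}[Proof of \eqref{eq:L} when $\eps<n^{-1/d}$]
Here $d\ge2$, and only the lower bound needs proof. By \eqref{eq:move}, for some $r=Kn^{-1/d}$, half of the rows satisfy $|P_i'-P_i|\le r/2$. By Proposition \ref{prop:space} and Tur\'an's theorem, we can choose $n^{1-C\tau}/K$ of these with scores more than $r$ apart. They form a concordant set as before, and $\tau$ is arbitrary.
\end{proof}

\subsection{Selection of the Signs}

Write $A^\pi=(A_{\pi(i)\pi(j)})_{i,j}$. The following lemma is proved in Section \ref{sec:perm}.

\begin{lemma}\label{lem:perm}
For each $\kappa>0$ there is $c>0$ such that, w.h.p., $\|A-A^\pi\|_F^2\ge cn$ for all permutations $\pi$ that move at least $\kappa n$ rows.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:d}(a)]
We may assume $\gamma\le1/d$. We have $\eps\le n^{-1/d-\gamma/2}$; put $r=n^{-1/d-\gamma/4}$. Let $\pi$ be the permutation found in step 1 for $O=I$. Its cost is at most that of the identity, so the triangle inequality and \eqref{eq:move} give
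\[
\sum_i|P_i-P_{\pi(i)}|^2\le4\sum_i|P_i-P_i'|^2\le Kn\eps^2 .
\]
Thus at most $Kn^{1-\gamma/2}$ rows have $|P_i-P_{\pi(i)}|>r$. By Proposition \ref{prop:space}, at most $2n^{2\tau}+2n^{1-d\gamma/4+C\tau}$ other rows are moved. For small $\tau$, it follows that $\pi$ moves $o(n)$ rows.

The matrix $A-A^\pi$ then has rank $o(n)$ and bounded operator norm, so $\|A-A^\pi\|_F^2=o(n)$. Also $\|A-A'\|_F^2\le C\|X-X'\|_F^2\le Kk/p=o(n)$. The output $\hat\pi$ minimizes $\|A-(A')^{\hat\pi}\|_F$ among candidates that include $\pi$. Hence
\[
\|A-A^{\hat\pi}\|_F\le\|A-A^\pi\|_F+2\|A-A'\|_F=o(\sqrt n)
\]
w.h.p., and Lemma \ref{lem:perm} completes the proof.
\end{proof}

\section{Discussions and Extensions}

\subsection{Other Matching Rules}

The matrix $O$ in \eqref{eq:conc} may depend on the data. The upper bounds in Theorems \ref{thm:one} and \ref{thm:d}(b) therefore remain true if step 1 runs over all orthogonal matrices and an oracle replaces step 2. They also hold for nearest-neighbor matching, because two correctly matched rows again satisfy \eqref{eq:conc}. They are not information-theoretic bounds, and they say nothing about methods that compare the full rows.

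\subsection{Remaining Questions}

Above the threshold we determine the order of $L_d$, but we only bound $M_d$ from above. Comparison with independent points suggests $M_d\approx\eps^{-d}$, which would be $n^{5/6}$ for one changed entry. We do not prove this. Our shuffling argument needs identically distributed entries, so it covers the Gaussian and Bernoulli examples of \cite{Wan22} but not all the matrices allowed there. Finally, the failure at $k=1$ is hard to see in simulations. The typical displacement of a score exceeds the typical spacing by a factor of order $n^{1/6}$, which is about $3$ for $n=1000$.

\appendix

\section{Notations and Organization}

Constants $C,c>0$ may depend on $\mu$, on the bounds for $p/n$, and on all fixed parameters. The exception is that in an exponent $C\tau$, the constant depends only on $d$. The parameter $\tau>0$ is always fixed and small. We write $\|\cdot\|$ for the operator norm and $\mathbf e_a$ for coordinate vectors.

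An event holds with \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$. If $Y\le n^\tau Z$ w.h.p.\ for every $\tau>0$, then $Y\le KZ$ w.h.p., by a diagonal argument. An event that holds w.h.p.\ still does so given $X'\ne X$. Case distinctions on $k(n)$ are made along subsequences.

Put $N=\min(n,p)$ and $Q_\alpha=\sqrt n\,(v_1(\alpha),\dots,v_d(\alpha))$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $X^\top X$, with orthonormal eigenvectors $v_1,\dots,v_p$.

\paragraph{Organization}
Section \ref{sec:prelim} lists the results we quote. Section \ref{sec:lin} proves Proposition \ref{prop:disp}(a). Section \ref{sec:shuffle} develops the shuffling argument and applies it at coarse scales. Section \ref{sec:final} proves the remaining statements of Sections \ref{sec:fail} and \ref{sec:rec}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Variance and small-ball inequalities}

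Let $Z$ have independent coordinates, let $Z'$ be an independent copy, and let $Z^e$ be $Z$ with coordinate $e$ resampled. For $f$ with values in a Euclidean space, the Efron--Stein inequality \cite[Theorem 3.1]{BLM13} gives
\begin{equation}\label{eq:ES}
\EE|f(Z)-f(Z')|^2\le\sum_e\EE|f(Z)-f(Z^e)|^2 .
\end{equation}
For any random vector $Z\in\R^D$ and any $r,L>0$, Esseen's inequality \cite{Ess66} gives
\begin{equation}\label{eq:Ess}
\sup_b\P(|Z-b|\le Lr)\le C_{D,L}\,r^D\int_{|t|\le1/r}\big|\EE e^{\ii\ip tZ}\big|\,dt .
\end{equation}

\subsection{Tools from random matrix theory}

\begin{lemma}\label{lem:rmt}
Let $\sigma_+=1+\sqrt{n/p}$. There are deterministic $\bar\sigma_j$ with $\sigma_+-\bar\sigma_j\asymp(j/n)^{2/3}$ such that the following hold for every $\tau>0$.
\begin{enumerate}
\item[(a)] With overwhelming probability, for all $j\le N/2$,
\[
|\sigma_j-\bar\sigma_j|\le n^{-2/3+\tau}j^{-1/3},\qquad\|u_j\|_\infty+\|v_j\|_\infty\le n^{-1/2+\tau}.
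\]
\item[(b)] For fixed $j$, w.h.p.\ $\sigma_j-\sigma_{j+1}\ge n^{-2/3-\tau}$.
\item[(c)] Let $y$ be a row of $X$. Uniformly in deterministic $b$ and $H$, with overwhelming probability $|\ip by|\le n^{-1/2+\tau}|b|$ and $|\ip y{Hy}-p^{-1}\operatorname{tr}H|\le n^{-1+\tau}\|H\|_F$.
\end{enumerate}
\end{lemma}

Part (a) is \cite[Theorems 2.8 and 2.10, Remark 2.11]{BEKYY14}, where the $\bar\sigma_j^2$ are the Marchenko--Pastur quantiles. Part (b) is contained in \cite[Proposition 6.3]{BKYY16}. Part (c) follows from \cite[Lemma 3.1]{BEKYY14}.

Consequently we can fix a sequence $K$ for which $X$ is w.h.p.\ \emph{regular}. This means that $\max|x_{i\alpha}|\le K$, that $\|X\|\le\sigma_++1$, and that
\begin{equation}\label{eq:reg}
\|u_b\|_\infty+\|v_b\|_\infty\le Kn^{-1/2}\quad(b\le N/2),\qquad
|\lambda_a-\lambda_b|\ge K^{-1}(b/n)^{2/3}\quad(a\le d,\ b\ne a).
\end{equation}

\section{Proofs for the First-Order Expansion}\label{sec:lin}

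We expand around a third matrix, so that the coefficients are independent of both the old and the new entries. Let $X^\circ$ be a copy of $X$ independent of $S$. Construct $X$ and $X'$ from $X^\circ$ by two independent resamplings of the entries in $S$. Any two of the three matrices then have the joint law of our model.

Let $\widetilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. It has unit eigenvectors $w_{\pm a}=(u_a,\pm v_a)/\sqrt2$ with eigenvalues $\pm\sigma_a$, and its other eigenvalues vanish. For a position $e=(i,\alpha)$ and $a\ne b$, set
\begin{equation}\label{eq:g}
g_e^{ba}=\frac{\sigma_a^\circ u_a^\circ(i)v_b^\circ(\alpha)+\sigma_b^\circ u_b^\circ(i)v_a^\circ(\alpha)}{\sqrt p\,(\lambda_a^\circ-\lambda_b^\circ)} .
\end{equation}

\begin{lemma}\label{lem:lin}
Fix $D$ and $\gamma>0$, and let $1\le k\le n^{5/3-\gamma}$. Choose signs so that $\ip{w_a}{w_a^\circ}\ge0$ and $\ip{w'_a}{w_a^\circ}\ge0$. W.h.p., for all $a,b\le D$ with $b\ne a$,
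\begin{gather}
|w_a-w_a^\circ|+|w_a'-w_a^\circ|\le K\eps,\label{eq:lin1}\\
\Big|\ip{v_b^\circ}{v_a'-v_a}-\sum_{e\in S}(x_e'-x_e)g_e^{ba}\Big|\le K\eps(\eps+n^{-1/3}).\label{eq:lin2}
\end{gather}
\end{lemma}

This implies Proposition \ref{prop:disp}(a). Indeed, for $k>n^{5/3-\gamma}$ the distances there are trivially at most $4n^{\gamma/2}\eps$, and $\gamma$ is arbitrary.

\begin{proof}
\textbf{Step 1.} We first bound the change in the resolvent $G=(\widetilde X-z)^{-1}$. Let $z$ be deterministic, with $|z-\sigma_+|\le n^{-2/3+4\tau}$ and $|\operatorname{Im}z|\ge n^{-2/3-4\tau}$. By Lemma \ref{lem:rmt}(a), with overwhelming probability $|\sigma_j-z|\ge n^{-C\tau}(j/n)^{2/3}$ for $j\le N/2$, and all other eigenvalues are at distance at least $c$ from $z$. The spectral decomposition and delocalization give
\[
\max_{a,b}|G_{ab}|\le n^{C\tau},\qquad\max_a|G\mathbf e_a|^2\le n^{1/3+C\tau}.
\]
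Let $B_e=\partial\widetilde X/\partial x_e$, a matrix with two nonzero entries, both equal to $p^{-1/2}$. If $x_e$ is increased by $t$, where $|t|\le n^\tau$, the resolvent becomes $\sum_{\ell\ge0}G(-tB_eG)^\ell$, and
\begin{equation}\label{eq:neu}
\|G(tB_eG)^\ell\|_F\le n^{1/3+C\tau}(n^{-1/2+C\tau})^\ell\qquad(\ell\ge1).
\end{equation}
Events of probability $O(n^{-D'})$ for every $D'$ are negligible in the expectations below, because $\|G\|\le n$ and $\mu$ has all moments. Apply \eqref{eq:ES} to the entries in $S$, conditionally on $S$ and the other entries. This gives
\begin{equation}\label{eq:G1}
\EE\|G'-G\|_F^2\le kn^{-1/3+C\tau}=n^{4/3+C\tau}\eps^2,
\end{equation}
and the same bound holds for the other two pairs of matrices.

\textbf{Step 2.} We next show that
\begin{equation}\label{eq:G2}
\EE\Big\|G'-G+\sum_{e\in S}(x_e'-x_e)G^\circ B_eG^\circ\Big\|_F^2\le n^{4/3+C\tau}\eps^2(\eps^2+n^{-2/3}).
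\end{equation}
Condition on $(X^\circ,S)$ and apply \eqref{eq:ES} to $G+\sum_{e\in S}x_eG^\circ B_eG^\circ$ as a function of $(x_e)_{e\in S}$. By \eqref{eq:neu}, increasing $x_e$ by $t$ changes this function by $t(G^\circ B_eG^\circ-GB_eG)$, up to a remainder of Frobenius norm at most $n^{-2/3+C\tau}$. The remainders contribute $kn^{-4/3+C\tau}=n^{1/3+C\tau}\eps^2$ in total. For $e=(i,\alpha)$,
\[
\|G^\circ B_eG^\circ-GB_eG\|_F^2\le n^{-2/3+C\tau}\big(|(G^\circ-G)\mathbf e_i|^2+|(G^\circ-G)\mathbf e_{n+\alpha}|^2\big).
\]
With overwhelming probability, no row or column contains more than $n^\tau(1+k/n)$ positions of $S$. The sum over $e\in S$ is then at most $n^{C\tau}(n^{-2/3}+\eps^2)\|G^\circ-G\|_F^2$. Now \eqref{eq:G1} gives \eqref{eq:G2}.

\textbf{Step 3.} We locate the singular values. Put $\eta=n^{-2/3-2\tau}$, $\eta_1=n^{-2/3-3\tau}$ and $M=\lceil6/\tau\rceil$. Let $E$ range over a grid of spacing $\eta_1$ in $\{|E-\sigma_+|\le2n^{-2/3+\tau}\}$, and let $\omega$ range over the roots of $\omega^{2M}=-1$. None of these roots is real. By Markov's inequality, w.h.p.\ \eqref{eq:G1} and \eqref{eq:G2} hold without expectations, and with a larger $C$, at all the $O(n^{4\tau})$ points $z=E+\ii\eta_1$ and $z=E+\eta\omega$. We may also assume that the first $D$ gaps of all three matrices are at least $n^{-2/3-\tau}$. Take $\tau$ small compared with $\gamma$.

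Let $a\le D$ and $|E-\sigma_a|\le\eta_1$. At $z=E+\ii\eta_1$ we have $\|G\|\ge1/(2\eta_1)$, and hence $\|G'\|\ge1/(3\eta_1)$. So some $\sigma_b'$ is within $4\eta_1$ of $\sigma_a$. The same holds with the matrices exchanged.

It follows by induction on $a$ that $|\sigma_a-\sigma_a'|\le4\eta_1$. Indeed, suppose by symmetry that $\sigma_a\ge\sigma_a'$. The induction hypothesis and the gap bound exclude $b<a$, so $\sigma_a'\ge\sigma_b'\ge\sigma_a-4\eta_1$. The same argument applies to the pairs involving $X^\circ$.

\textbf{Step 4.} We pass to singular vectors. Choose $E$ within $\eta_1$ of $\sigma_a^\circ$, and consider
\[
f(x)=\frac1{1+((x-E)/\eta)^{2M}}=\eta\sum_\omega\frac{c_\omega}{x-E-\eta\omega},
\]
where the $c_\omega$ depend only on $M$. For each of the three matrices, the $a$-th singular value is within $5\eta n^{-\tau}$ of $E$, and all other eigenvalues are at distance at least $\eta n^\tau/2$. So $f=1-O(n^{-12})$ at the former and $f=O(n^{-12})$ at the latter. In particular $\|f(\widetilde X)-w_aw_a^\top\|_F\le n^{-10}$, and likewise for $X'$ and $X^\circ$. Thus \eqref{eq:G1} gives \eqref{eq:lin1} with $n^{C\tau}$ in place of $K$. Similarly, \eqref{eq:G2} gives
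\[
\Big\|w_a'w_a'^\top-w_aw_a^\top-\sum_{e\in S}(x_e'-x_e)H_e\Big\|_F\le n^{C\tau}\eps(\eps+n^{-1/3}),
\]
where $H_e$ is the derivative of $f$ at $\widetilde X^\circ$ in the direction $B_e$. Between eigenvectors of $\widetilde X^\circ$ with eigenvalues $x\ne y$, the matrix element of $H_e$ is that of $B_e$ times $(f(x)-f(y))/(x-y)$.

Take the matrix element between $w_b^\circ-w_{-b}^\circ=\sqrt2\,(0,v_b^\circ)$ and $w_a^\circ$. For $H_e$ it equals
\[
\frac{\ip{w_b^\circ}{B_ew_a^\circ}}{\sigma_a^\circ-\sigma_b^\circ}-\frac{\ip{w_{-b}^\circ}{B_ew_a^\circ}}{\sigma_a^\circ+\sigma_b^\circ}+O(n^{-10})=g_e^{ba}+O(n^{-10}).
\]
For $w_a'w_a'^\top$ it equals $\ip{v_b^\circ}{v_a'}\ip{w_a'}{w_a^\circ}=\ip{v_b^\circ}{v_a'}+O(n^{C\tau}\eps^2)$, and similarly for $w_aw_a^\top$. Since $\tau$ is arbitrary, both claims follow.
\end{proof}

\section{Proofs for the Shuffling Argument}\label{sec:shuffle}

In this section we allow $k=0$. Then $X'=X$, and a $\delta$-cluster is simply a set of rows whose scores have diameter at most $\delta$.

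\subsection{Averaging a few rows}

Let $T$ be a set of $m$ rows, with $m$ fixed. Let $\widehat X$ be obtained from $X$ by replacing each row in $T$ by the average of these rows, and put $Y=X-\widehat X$. Then $Y=\Pi X$, where $\Pi$ is the orthogonal projection onto the vectors supported on $T$ with sum zero. Hence
\[
X^\top X=\widehat X^\top\widehat X+Y^\top Y,\qquad Yv_b=\sigma_b\Pi u_b\quad(b\le N).
\]
Let $\hat\lambda_a,\hat v_a$ be the eigenvalues and eigenvectors of $\widehat X^\top\widehat X$.

\begin{lemma}\label{lem:avg}
Let $n$ be large. Suppose that $X$ is regular and that $|P_i-P_j|\le\delta$ for all $i,j\in T$. Then for $a\le d$ the eigenvalue $\hat\lambda_a$ is simple and, for a suitable sign of $\hat v_a$,
\[
|Y\hat v_a|\le C\delta n^{-1/2},\qquad|\hat v_a-v_a|\le K\delta n^{-1/3}.
\]
\end{lemma}

\begin{proof}
We have $|Yv_b|^2\le K/n$ for $b\le N/2$, and $|Yv_a|\le C\delta n^{-1/2}$ for $a\le d$. The min-max principle, applied to the span of $v_1,\dots,v_a$, gives $\hat\lambda_a\ge\lambda_a-K/n$ for $a\le d$. Also $\hat\lambda_b\le\lambda_b$ for all $b$. By \eqref{eq:reg}, $\hat\lambda_a$ is simple and $(\lambda_b-\hat\lambda_a)/(\lambda_b-\lambda_a)\ge1/2$ for $b\ne a$.

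Put $\zeta=Y\hat v_a$. The eigenvalue equations give
\begin{equation}\label{eq:coef}
(\lambda_b-\hat\lambda_a)\ip{v_b}{\hat v_a}=\ip{Yv_b}{\zeta}.
\end{equation}
Expanding $\hat v_a$ in the basis $(v_b)$, we obtain
\[
|\zeta|^2=\ip{v_a}{\hat v_a}\ip{Yv_a}\zeta+\sum_{b\ne a}\frac{\ip{Yv_b}\zeta^2}{\lambda_b-\hat\lambda_a}\le|Yv_a|\,|\zeta|+Kn^{-1/3}|\zeta|^2,
\]
because the terms with $b>a$ are nonpositive. Thus $|\zeta|\le2|Yv_a|$, which is the first claim. By \eqref{eq:coef} and \eqref{eq:reg},
\[
\sum_{b\ne a}\ip{v_b}{\hat v_a}^2\le K|\zeta|^2\Big(\sum_{b\le N/2}\frac1n\Big(\frac nb\Big)^{4/3}+\|Y\|_F^2\Big)\le Kn^{1/3}|\zeta|^2,
\]
where we used $\|Y\|_F^2\le m\|X\|^2$. This gives the second claim.
\end{proof}

\subsection{Removing exceptional rows}

The characteristic functions below involve both the entries of $X$ and its singular vectors. We separate the two by proving an estimate for all possible singular vectors at once.

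Fix $\tau$ and let $\psi(x)=\min\{\sin^2x,\ n^{-1+2\tau}\}$. The function $\sqrt\psi$ is even, subadditive and $1$-Lipschitz. Let $\Delta$ be the difference of two independent variables with law $\mu$. For an array $W=(q_\alpha,q'_\alpha)_{\alpha\le p}$ of vectors in $\R^d$ and for $\theta=(t,t')\in\R^{2d}$, define
\begin{align*}
\Psi(W,\theta)&=\sum_\alpha\EE_\Delta\,\psi\big(\Delta(\ip t{q_\alpha}+\ip{t'}{q'_\alpha})\big),\\
\Psi_{ij}(W,\theta)&=\sum_\alpha\psi\Big(\frac{x_{i\alpha}-x_{j\alpha}}2\ip t{q_\alpha}+\frac{x'_{i\alpha}-x'_{j\alpha}}2\ip{t'}{q'_\alpha}\Big).
\end{align*}

\begin{lemma}\label{lem:exc}
W.h.p.\ the following holds. For every $W$ with coordinates in $[-n,n]$ there is a set $\calB$ of at most $n^{2\tau}$ rows such that, for all distinct $i,j\notin\calB$ and all $|\theta|\le n$,
\[
\Psi(W,\theta)\ge n^\tau\quad\Longrightarrow\quad\Psi_{ij}(W,\theta)\ge n^\tau/300 .
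\]
\end{lemma}

\begin{proof}
First let each position belong to $S$ independently with probability $\nu=k/(np)$. Fix $i\ne j$ and $\alpha$, and put $y=(x_{i\alpha}-x_{j\alpha})/2$ and $y'=(x'_{i\alpha}-x'_{j\alpha})/2$. We claim that for real $a,b$,
\begin{equation}\label{eq:mean}
\EE\psi(\Delta(a+b))\le64\,\EE\psi(ya+y'b).
\end{equation}
If neither position is resampled, then $y'=y$, and we use $\psi(2x)\le4\psi(x)$. If both are, then $y,y'$ are independent and symmetric. In that case
\[
\psi(2ya)\le2\psi(ya+y'b)+2\psi(ya-y'b)
\]
shows that $\EE\psi(\Delta a)$ is at most $4$ times the conditional mean of $\psi(ya+y'b)$. The same holds for $\EE\psi(\Delta b)$, so $\EE\psi(\Delta(a+b))$ is at most $16$ times that mean. One of the two cases has probability at least $1/4$, which proves \eqref{eq:mean}.

For fixed $W$ and $\theta$, the terms of $\Psi_{ij}$ are independent and lie in $[0,n^{-1+2\tau}]$. If $\Psi\ge n^\tau/2$, then \eqref{eq:mean} and Chernoff's bound give $\P(\Psi_{ij}<n^\tau/256)\le e^{-cn^{1-\tau}}$.

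Restrict the coordinates of $W$ and $\theta$ to the grid $n^{-5}\mathbb Z\cap[-n,n]$. Call $\{i,j\}$ bad for $W$ if some grid point $\theta$ has $\Psi\ge n^\tau/2$ and $\Psi_{ij}<n^\tau/256$. There are polynomially many $\theta$, so this still has probability at most $e^{-cn^{1-\tau}}$. Disjoint pairs are independent. With $\ell=\lfloor n^{2\tau}/2\rfloor$, the probability that some grid array $W$ has $\ell$ disjoint bad pairs is at most
\[
e^{Cn\log n}\,n^{2\ell}\,e^{-c\ell n^{1-\tau}}\le e^{-n}.
\]
Conditioning on $|S|=k$ recovers our model and multiplies this bound by at most $np+1$.

Given any $W$, round it to the grid and let $\calB$ be the union of a maximal family of disjoint bad pairs. W.h.p.\ all $|x_e|,|x_e'|\le n$. Rounding $W$ and $\theta$ then changes $\Psi$ and $\Psi_{ij}$ by $O(n^{-2})$, and the lemma follows.
\end{proof}

From now on $W=(Q_\alpha,Q'_\alpha)_\alpha$, and $\calB$ is its exceptional set. Thus
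\begin{equation}\label{eq:h}
\Psi(W,\theta)=\sum_\alpha\EE_\Delta\,\psi(\Delta h_\alpha),\qquad h=\sqrt n\,(Vt+V't').
\end{equation}

\subsection{Counting clusters}

\begin{lemma}\label{lem:count}
Fix $m\ge2$. Let $\delta\ge1/n$ and $\Lambda\ge n^{-C}$ be deterministic, and let $\Omega_\delta\subset\R^{2d}$ be the ball $|\theta|\le1/(\delta\sqrt n)$. W.h.p.\ the following implication holds. If
\[
\operatorname{vol}\{\theta\in\Omega_\delta:\Psi(W,\theta)<n^\tau\}\le\Lambda\operatorname{vol}\Omega_\delta,
\]
then at most $n^{m+\tau}\Lambda^{m-1}$ of the $\delta$-clusters of size $m$ avoid $\calB$.
\end{lemma}

\begin{proof}
For $|T|=m$, let $\calE_T$ be the event that $X$ and $X'$ are regular, that $T$ is a $\delta$-cluster, and that some distinct $i,j\in T$ satisfy
\begin{equation}\label{eq:volij}
\operatorname{vol}\{\theta\in\Omega_\delta:\Psi_{ij}(W,\theta)<n^\tau/300\}\le\Lambda\operatorname{vol}\Omega_\delta .
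\end{equation}
By Lemma \ref{lem:exc} and Markov's inequality, it suffices to prove $\P(\calE_T)\le C\Lambda^{m-1}$. Write $T=\{1,\dots,m\}$.

\textbf{Step 1.} We reduce to a sum of independent vectors. Let $\pi_1,\dots,\pi_p$ be independent uniform permutations of $T$. For $\ell\in T$, replace $(x_{\ell\alpha},x'_{\ell\alpha})$ by $(x_{\pi_\alpha(\ell)\alpha},x'_{\pi_\alpha(\ell)\alpha})$. This group action preserves the law of $(X,X')$. So it suffices to bound, for each deterministic starting pair, the probability that the shuffled pair lies in $\calE_T$. That probability depends only on the orbit, and it is zero if the orbit misses $\calE_T$. We may therefore start from a pair $(X,X')\in\calE_T$. Below, $W$, $\Psi_{ij}$ and the indices $i,j$ in \eqref{eq:volij} refer to this fixed pair.

The averaged matrices $\widehat X,\widehat X'$ are the same throughout the orbit. Form $\widehat W=(\widehat Q_\alpha,\widehat Q'_\alpha)_\alpha$ from their right singular vectors, with the signs given by Lemma \ref{lem:avg} for the starting pair. Set
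\[
z_{\ell\alpha}=(x_{\ell\alpha}\widehat Q_\alpha,\ x'_{\ell\alpha}\widehat Q'_\alpha),\qquad
Z_\ell=\sum_\alpha\big(z_{\pi_\alpha(\ell)\alpha}-z_{\pi_\alpha(m)\alpha}\big)\in\R^{2d}.
\]
If the shuffled pair lies in $\calE_T$, the first bound of Lemma \ref{lem:avg} applies to both shuffled matrices. It gives $|Z_\ell|\le C\delta\sqrt n$ for all $\ell<m$.

\textbf{Step 2.} We bound the characteristic function $\varphi(\theta_1,\dots,\theta_{m-1})$ of $(Z_1,\dots,Z_{m-1})$. With $\theta_m=-\sum_{\ell<m}\theta_\ell$,
\[
\varphi=\prod_\alpha\EE\exp\Big(\ii\sum_{\ell\le m}\ip{\theta_\ell}{z_{\pi_\alpha(\ell)\alpha}}\Big).
\]
Fix $\ell<m$, and pair each permutation with the one obtained by exchanging its values at $\ell$ and $m$. The modulus of the $\alpha$-th factor is then at most
\[
\EE\big|\cos\tfrac12\ip{\theta_\ell-\theta_m}{z_{\pi_\alpha(\ell)\alpha}-z_{\pi_\alpha(m)\alpha}}\big|
\le1-m^{-2}\sin^2\tfrac12\ip{\theta_\ell-\theta_m}{z_{i\alpha}-z_{j\alpha}}.
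\]
Here we used $|\cos x|\le1-\frac12\sin^2x$ on the event $\{\pi_\alpha(\ell),\pi_\alpha(m)\}=\{i,j\}$, which has probability at least $2/m^2$. Multiplying over $\alpha$ and taking the geometric mean over $\ell$ gives
\[
|\varphi|\le\prod_{\ell<m}\exp\big(-m^{-3}\Psi_{ij}(\widehat W,\theta_\ell-\theta_m)\big).
\]
Apply \eqref{eq:Ess} with $r=m\delta\sqrt n$. The linear map $(\theta_\ell)_{\ell<m}\mapsto(\theta_\ell-\theta_m)_{\ell<m}$ has determinant $m^{2d}$ and sends the domain of integration into $\Omega_\delta^{m-1}$. The probability in Step 1 is therefore at most
\begin{equation}\label{eq:int}
C\Big(\frac1{\operatorname{vol}\Omega_\delta}\int_{\Omega_\delta}\exp\big(-m^{-3}\Psi_{ij}(\widehat W,\theta)\big)\,d\theta\Big)^{m-1}.
\end{equation}

\textbf{Step 3.} We return from $\widehat W$ to $W$. Since $\sqrt\psi$ is $1$-Lipschitz, the second bound of Lemma \ref{lem:avg} gives, for $\theta\in\Omega_\delta$,
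\[
\big|\Psi_{ij}(\widehat W,\theta)^{1/2}-\Psi_{ij}(W,\theta)^{1/2}\big|\le K|\theta|\sqrt n\cdot\delta n^{-1/3}\le Kn^{-1/3}.
\]
By \eqref{eq:volij}, the average in \eqref{eq:int} is at most $\Lambda+e^{-cn^\tau}\le2\Lambda$.
\end{proof}

\subsection{The scores do not lie near a lattice}

Fix $0<c_1<c_2$ with $\P(c_1\le|\Delta|\le c_2)>0$. The next lemma handles small frequencies.

\begin{lemma}\label{lem:flat}
Let $n^{-1/2+\tau}\le s\le n^{-\tau/4}$. If $h\in\R^p$ satisfies $|h|\le Ks\sqrt n$ and $\|h\|_1\ge sn/K$, then $\sum_\alpha\EE_\Delta\psi(\Delta h_\alpha)\ge n^\tau$ for large $n$.
\end{lemma}

\begin{proof}
Keep $K$ fixed. The coordinates with $|h_\alpha|<sn/(4Kp)$ contribute at most $sn/(4K)$ to $\|h\|_1$. So do those with $|h_\alpha|>4K^3s$, by the bound on $|h|$. Hence at least $n/(8K^4)$ coordinates lie between these two levels. Since $K^3s\to0$, each of them contributes at least $cK^{-2}n^{-1+2\tau}$ to the sum.
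\end{proof}

\begin{lemma}\label{lem:equi}
Let $\beta=1/\max(2,d)$ and fix $0<\gamma<\beta$. W.h.p., for all $b\in\R$ and all $t\in\R^d$ with $n^{-\gamma/2}\le|t|\le n^{\beta-\gamma}$,
\[
\#\{i:|\sin(\ip t{P_i}-b)|\le n^{-\gamma}\}\le n^{1-\gamma/5}.
\]
The same holds with $(Q_\alpha)$ in place of $(P_i)$.
\end{lemma}

\begin{proof}
Take $k=0$, $\tau$ small compared with $\gamma$, and $\delta\ge n^{-1/2+\tau}$. For $\theta=(t,t')\in\Omega_\delta$ put $s=|t+t'|\le2n^{-\tau}$. In \eqref{eq:h} we have $|h|=s\sqrt n$ and, by regularity, $\|h\|_\infty\le Ks$. Hence $\|h\|_1\ge sn/K$. By Lemma \ref{lem:flat}, $\Psi<n^\tau$ forces $s<n^{-1/2+\tau}$. So Lemma \ref{lem:count} applies with $m=2$ and $\Lambda=C(n^\tau\delta)^d$.

Use this at the finitely many scales $\delta=n^{-1/2+j\tau}$, $1\le j\le\lceil1/\tau\rceil$. Partition $\R^d$ into grid cubes of side $r$, and let $n_J$ count the rows outside $\calB$ with score in the cube $J$. W.h.p., for all $r\in[n^{-\beta},1]$,
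\[
\sum_Jn_J^2\le n+n^{2+C\tau}r^d\le2n^{2+C\tau}r^d .
\]
The first inequality uses $r\ge n^{-1/2}$ and the second uses $r\ge n^{-1/d}$. By transposition, the same bound holds for the points $Q_\alpha$, after at most $p^{2\tau}$ of them are discarded.

Given $t$ and $b$ as in the statement, take $r=n^{-\gamma}/|t|\in[n^{-\beta},n^{-\gamma/2}]$. All the points lie in a ball of radius $K$. Within this ball, the set $\{q:|\sin(\ip tq-b)|\le n^{-\gamma}\}$ is contained in $K(1+|t|)$ slabs of width $O(r)$. It therefore meets at most $K(1+|t|)r^{1-d}\le Kn^{-\gamma/2}r^{-d}$ cubes. By Cauchy--Schwarz it contains at most $Cn^{2\tau}+Kn^{1-\gamma/4+C\tau}\le n^{1-\gamma/5}$ points.
\end{proof}

\section{Proofs for the Failure and Recovery Regimes}\label{sec:final}

\subsection{Proof of Proposition \ref{prop:disp}(b)}

Fix a small $\gamma>0$. It suffices to find $\Phi$ for which the least singular value of $\Phi^\top V'$ is at least $n^{-4\gamma}\eps$. By Lemma \ref{lem:rmt}, for fixed $a\ne b$ the denominator in \eqref{eq:g} has absolute value $n^{-1/6+o(1)}$ w.h.p.

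\paragraph{Case 1: $k\ge n^\gamma$.}
Let $k_0=\min(k,\lfloor n^{5/3-\gamma}\rfloor)$ and $\eps_0=k_0^{1/2}n^{-5/6}$. Then $\frac12n^{-\gamma/2}\eps\le\eps_0\le n^{-\gamma/2}$. Let $S_0$ be a uniformly random subset of $S$ of size $k_0$. Construct $X'$ and $X''$ from $X^\circ$ by two independent resamplings on $S_0$. Then construct $X$ from $X''$ by resampling on $S\setminus S_0$. The pair $(X,X')$ has the required law, and Lemma \ref{lem:lin} applies to $(X^\circ,X'',X')$ with $k_0$ in place of $k$. We use the signs of that lemma; they do not affect the conclusion.

By counting dimensions, there is a $2d\times d$ matrix $\Gamma$ with orthonormal columns, depending only on $(X,X^\circ)$, such that
\[
\Phi=[v^\circ_{d+1},\dots,v^\circ_{3d}]\,\Gamma\qquad\text{satisfies}\qquad\Phi^\top V=0 .
\]
The entries of $\Phi$ are bounded by $Kn^{-1/2}$ w.h.p. Let $g_e=(g_e^{ba})_{d<b\le3d,\ a\le d}$, and define the $d\times d$ matrix
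\[
Z=\eps_0^{-1}\Big(\Phi^\top V''+\sum_{e\in S_0}(x_e'-x_e'')\,\Gamma^\top g_e\Big).
\]
Put $r=n^{-\gamma/4}$. By \eqref{eq:lin2}, w.h.p.\ $\|Z-\eps_0^{-1}\Phi^\top V'\|_F\le r$. Since $\Phi^\top V^\circ=0$, \eqref{eq:lin1} then gives $\|Z\|_F\le K$.

Regard the $2d^2$ numerators in \eqref{eq:g}, for $a\le d<b\le3d$, as vectors indexed by all $np$ positions. They are orthogonal, because the matrices $u_a^\circ v_b^{\circ\top}$ and $u_b^\circ v_a^{\circ\top}$ are orthonormal. W.h.p.\ they have norm at least $1$ and entries bounded by $K/n$. The set $S_0$ is independent of $X^\circ$. Given $X^\circ$, their Gram matrix over $S_0$ thus has mean at least $k_0(np)^{-1}I$, and its entries have standard deviation at most $K\sqrt{k_0}/n^2$. By Chebyshev's inequality, w.h.p., for all $t\in\R^{2d\times d}$,
\begin{equation}\label{eq:gram}
\sum_{e\in S_0}\ip t{g_e}^2\ge K^{-1}\eps_0^2\|t\|_F^2,\qquad\max_e\|g_e\|_F\le K\eps_0k_0^{-1/2}.
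\end{equation}

Condition on all variables except $(x_e')_{e\in S_0}$, and assume \eqref{eq:gram}. For $t\in\R^{d\times d}$ with $\|t\|_F\le1/r$, the coefficient of each $x'_e$ in $\ip tZ$ is at most $Kn^{-\gamma/4}=o(1)$. The characteristic function of $\mu$ has modulus at most $e^{-x^2/4}$ at small arguments $x$. Hence $|\EE e^{\ii\ip tZ}|\le e^{-\|t\|_F^2/K}$. By \eqref{eq:Ess}, $Z$ lies in any given ball of radius $r$ with probability at most $Kr^{d^2}$.

In a singular matrix, some column is a combination of the others with coefficients in $[-1,1]$. The singular $d\times d$ matrices of norm at most $K$ are therefore covered by $d$ images of a $(d^2-1)$-dimensional unit cube under $K$-Lipschitz maps. So the matrices of norm at most $K$ with least singular value at most $2r$ are covered by $Kr^{1-d^2}$ balls of radius $r$. The probability that $Z$ is such a matrix is at most $Kr=o(1)$. Thus w.h.p.\ the least singular value of $\Phi^\top V'$ is at least $r\eps_0\ge n^{-\gamma}\eps$.

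\paragraph{Case 2: $d=1$ and $k<n^\gamma$.}
Here we use the randomness of the positions. Use the coupling of Lemma \ref{lem:lin} and take $\Phi=v_2$. By \eqref{eq:lin1} and \eqref{eq:lin2}, w.h.p.
\begin{equation}\label{eq:small}
\ip{v_2}{v_1'}=\ip{v_2}{v_1'-v_1}=\sum_{\ell=1}^k\Delta_\ell\,g^{21}_{e_\ell}+O(K\eps n^{-1/3}),
\end{equation}
where $e_1,\dots,e_k$ lists $S$ in random order and $\Delta_\ell=x'_{e_\ell}-x_{e_\ell}$. The $\Delta_\ell$ are i.i.d.\ and independent of $X^\circ$ and the positions.

Let $P_i^\circ,Q_\alpha^\circ\in\R^2$ be formed from the first two singular vectors of $X^\circ$. By \eqref{eq:g}, $g^{21}_{(i,\alpha)}=n^{-5/6}\ip{t_i}{Q_\alpha^\circ}$ with $|t_i|\ge|P_i^\circ|/K$. Apply Lemma \ref{lem:equi} in dimension two, to unit vectors $t$. It shows that all but $o(n)$ rows have $|P_i^\circ|>n^{-\gamma}$, and that every slab of width $2n^{-\gamma}$ contains $o(n)$ of the $Q_\alpha^\circ$. Hence w.h.p.
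\begin{equation}\label{eq:pos}
\sup_{b\in\R}\#\{e:|g_e^{21}-b|\le n^{-5/6-2\gamma}/K\}=o(np).
\end{equation}

Given $X'\ne X$, let $\ell$ be the first index with $\Delta_\ell\ne0$. Then $\Delta_\ell$ has the fixed law of $\Delta$ given $\Delta\ne0$, so $|\Delta_\ell|\ge1/\log n$ w.h.p. Condition on $X^\circ$, on all the $\Delta_j$, and on the positions other than $e_\ell$. Then $e_\ell$ is uniform on $np-k+1$ positions. By \eqref{eq:pos}, the sum in \eqref{eq:small} has absolute value at least $n^{-5/6-2\gamma}/K\ge n^{-3\gamma}\eps$ w.h.p. For small $\gamma$ this dominates the error term. \qed

\subsection{Proof of Propositions \ref{prop:cluster} and \ref{prop:space}}

We apply Lemma \ref{lem:count} a second time, now using Lemma \ref{lem:equi} at large frequencies. Let $\tau<\beta/12$, and suppose that
\begin{equation}\label{eq:range}
\delta\ge n^{-1/2-5\beta/6},\qquad\delta\ge\eps n^{-1/2+2\tau}.
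\end{equation}
Assume either that $k=0$, in which case $\eps=0$, or that Proposition \ref{prop:disp}(b) applies. We work on the event that $X$ is regular, that Lemma \ref{lem:equi} holds with $\gamma=\tau$, and, if $k\ge1$, that both conclusions of Proposition \ref{prop:disp} hold.

For $\theta=(t,t')\in\Omega_\delta$ put $\vartheta=t+t'$ and $s=|\vartheta|+\eps|t'|$. The vector in \eqref{eq:h} is
\[
h=\sqrt n\,V\vartheta+h',\qquad h'=\sqrt n\,(V'-V)t',\qquad|h'|\le K\sqrt n\,\eps|t'| .
\]
By \eqref{eq:range}, $|\vartheta|\le2n^{5\beta/6}$ and $\eps|t'|\le n^{-2\tau}$. We claim that
\begin{equation}\label{eq:claim}
s\ge n^{-1/2+\tau}\quad\Longrightarrow\quad\Psi(W,\theta)\ge n^\tau .
\end{equation}

Suppose first that $|\vartheta|\ge n^{-\tau/3}$. For each value of $\Delta$ with $c_1\le|\Delta|\le c_2$, Lemma \ref{lem:equi} gives $|\sin(\Delta\ip\vartheta{Q_\alpha})|>n^{-\tau}$ for all but $o(n)$ columns. The bound on $|h'|$ gives $|h'_\alpha|\le n^{-3\tau/2}$ for all but $o(n)$ columns. So $\psi(\Delta h_\alpha)=n^{-1+2\tau}$ for at least $p/2$ columns, and $\Psi\ge cn^{2\tau}$.

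Suppose next that $|\vartheta|<n^{-\tau/3}$. Then $s\le n^{-\tau/4}$ and $|h|\le Ks\sqrt n$. For $k\ge1$, the identity $\Phi^\top h=\sqrt n\,\Phi^\top V't'$ and the bound on the entries of $\Phi$ give
\[
\eps|t'|\le K\|h\|_1/n .
\]
For $k=0$ this inequality is trivial. The identity $\sqrt n\,\vartheta=V^\top h-V^\top h'$ and delocalization give $|\vartheta|\le K\|h\|_1/n+K\eps|t'|$. Hence $\|h\|_1\ge sn/K$, and Lemma \ref{lem:flat} completes the proof of \eqref{eq:claim}.

The map $(t,t')\mapsto(\vartheta,t')$ preserves volume. By \eqref{eq:claim}, the volume condition of Lemma \ref{lem:count} holds with
\begin{equation}\label{eq:Lambda}
\Lambda=C(n^\tau\delta)^d\quad\text{if }k=0,\qquad\Lambda=C(n^{2\tau}\delta^2/\eps)^d\quad\text{if }k\ge1 .
\end{equation}

For Proposition \ref{prop:space}, take $k=0$, $m=2$ and $\delta=r$. Condition \eqref{eq:range} holds because $\frac3{2d}\le\frac12+\frac5{6d}$ for $d\ge2$. Lemma \ref{lem:count} gives the stated bound.

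For Proposition \ref{prop:cluster}, take $\delta=n^{2\tau}\delta_0$. If $d=1$, then $\delta_0\ge n^{-11/12}=n^{-1/2-5\beta/6}$. If $d\ge2$, then $\eps\ge n^{-1/d}$ gives $\delta_0\ge n^{-1/2}$ and $k\ge n^{2/3}$. In both cases $\delta_0\ge\eps n^{-1/2}$. So \eqref{eq:range} holds and Proposition \ref{prop:disp}(b) applies. Now \eqref{eq:Lambda} reads $\Lambda=Cn^{6d\tau-1}$. Given $X'\ne X$, w.h.p.\ at most $n^{1+6d\tau m}$ of the $\delta$-clusters of size $m$ avoid $\calB$. A cluster with $\ell\ge m$ elements outside $\calB$ contains at least $(\ell/m)^m$ of them. Every $\delta_0$-cluster therefore has at most
\[
n^{2\tau}+mn^{1/m+6d\tau}
\]
elements. Since $m$ is arbitrarily large and $\tau$ arbitrarily small, the proposition follows. \qed

\subsection{Proof of Lemma \ref{lem:perm}}\label{sec:perm}

Let $y_1,\dots,y_n$ be the rows of $X$. Let $\calE$ be the event that $\|X\|\le\sigma_++1$ and $\min_i|y_i|^2\ge1/2$. It holds w.h.p.\ by Lemma \ref{lem:rmt}.

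Fix $\pi$ moving at least $\kappa n$ rows. Taking alternate elements of its cycles gives a set $I_0$ with $|I_0|\ge\kappa n/3$ and $I_0\cap\pi(I_0)=\emptyset$. Split $I_0$ into sets $I$ and $J$, each of size at least $\kappa n/7$. Let $X_J$ be the submatrix with rows in $J$. Then
\[
\|A-A^\pi\|_F^2\ge\sum_{i\in I}|X_Jy_i-b_i|^2,\qquad b_i=(A_{\pi(i)\pi(j)})_{j\in J}.
\]
Condition on the rows outside $I$. This fixes $X_J$ and all the $b_i$, and the summands become independent. We may assume $\|X_J\|\le C$ and $\|X_J\|_F^2\ge|J|/2$, since otherwise $\calE$ fails. By Lemma \ref{lem:rmt}(c), for any fixed $D$ and large $n$, with conditional probability at least $1-n^{-D}$,
\[
|X_Jy_i-b_i|^2\ge p^{-1}\|X_J\|_F^2-o(1)(1+|b_i|)+|b_i|^2\ge c\kappa .
\]
The probability that $\calE$ holds and that this bound fails for at least half of $I$ is at most $2^nn^{-D\kappa n/14}$. With $D=28/\kappa$, a union bound over the $n!$ permutations proves the lemma. \qed

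\end{document}
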